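# Project Report: Unsupervised Feature Selection with a Sharp Chordal Distance Guarantee

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Principal components mix all the features of a dataset, so it is useful to find $k$ original features that span nearly the same subspace. Lewis, Lin and Aucoin [1] proposed a greedy rule for this task and bounded its chordal distance $D$ using error terms $\Delta$ recorded during the run. We first sharpen their bound to $D\le\|\Delta\|_F$. We then show that their rule, leverage sampling and volume sampling can all fail almost completely on data containing a nearly perfect answer. Next we give a deterministic algorithm that selects exactly $k$ features and, up to any chosen tolerance, achieves

$$D^2\le\min\{\|\Delta\|_F^2,\ \nu^2,\ k\Psi(\nu/k)\}.$$

Here $\nu$ is the value of a convex program and $\Psi(s)\le s$ is an explicit function. Finally, we prove that the dependence on $\nu$ is optimal among all selection rules. The bound is always within a factor $2.13$ of the true worst case, and the factor tends to $1$, uniformly in $k$, as $\nu\to0$ and as $\nu\to\infty$.

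## 2 Background

The paper draws on three subjects. Distances between subspaces measure the quality of a selection. Optimal design supplies a convex program that assigns a weight to each feature. Volume sampling turns the weights into exactly $k$ features. We review these alongside the result of [1] and the other known guarantees.

### 2.1 Notation

For a matrix $Z$, column $j$ is $Z^{(j)}$ and row $j$ is $Z_j$. The data matrix $X\in\mathbb R^{m\times n}$ has nonzero columns and singular values $\sigma_1\ge\sigma_2\ge\cdots$. For an index set $\phi$, the corresponding columns form $X^\phi$, and $P_\phi$ is the orthogonal projector onto their span. We write $e_k$ for the $k$th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix.

A *target* is a matrix $U\in\mathbb R^{m\times k}$ with $U^TU=I$ and $\operatorname{rank}(U^TX)=k$. We put $Q=I-UU^T$. The target is *principal* if it spans the top $k$ left singular vectors of $X$.

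### 2.2 Grassmannian Background

Define

$$D(\phi)^2=\|(I-P_\phi)U\|_F^2=k-\|P_\phi U\|_F^2 .$$

When $X^\phi$ has $k$ independent columns, $D(\phi)^2=\sum_i\sin^2\theta_i$, where the $\theta_i$ are the principal angles between the two spans. So $D(\phi)$ is the chordal distance $D_{\rm chordal}(U,X^\phi)$. For any $\phi$, adding one column lowers $D(\phi)^2$ by an amount in $[0,1]$.

### 2.3 The Orthogonal Subspace Algorithm

We follow the verbal description of the algorithm in [1]. Normalize the columns and let $L_1=\operatorname{span}U$. At step $i$, choose the column $x_i$ nearest to $L_i$ and record $\delta_i=\operatorname{dist}(x_i,L_i)<1$. Let $q_i$ be the normalized projection of $x_i$ onto $L_i$, and set $L_{i+1}=L_i\cap q_i^\perp$. The procedure may be restarted from other first columns. With $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_k)$, the main theorem of [1] states

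$$D(\phi)^2\le k-\frac{k-\|\Delta\|_F^2}{(1+2k\|\Delta\|_F)^2}.\tag{1}$$

The right side is at least $\|\Delta\|_F^2$, and it behaves like $4k^2\|\Delta\|_F$ for small $\Delta$. The correct dependence on $\Delta$ is as follows.

**Theorem 2.1** *Any sequence $x_1,\dots,x_k$ of unit columns with all $\delta_i<1$, greedy or not, is linearly independent and satisfies $D(\phi)^2\le\|\Delta\|_F^2$.*

Proof: The $q_i$ form an orthonormal basis of $\operatorname{span}U$. Since $x_i\perp L_{i+1}$, the matrix $(q_l^Tx_i)$ is triangular with diagonal entries $\sqrt{1-\delta_i^2}>0$. This gives independence. Also $\|P_\phi q_i\|^2\ge(q_i^Tx_i)^2=1-\delta_i^2$, and summing over $i$ gives the bound. ∎

Equality holds when $x_i=\sqrt{1-\delta_i^2}\,U^{(i)}+\delta_iv_i$ with orthonormal $v_i\perp U$. To go further we need a different algorithm and a different error parameter.

### 2.4 Other PCA Inspired Selection Methods

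For a principal target, Golub, Klema and Stewart [2] showed that $\sin\theta_{\max}\le(\sigma_{k+1}/\sigma_k)\|V_\phi^{-1}\|_2$, where $V_\phi$ holds the selected rows of the top $k$ right singular vectors. Strong rank-revealing QR [3] makes the last factor $O(\sqrt{1+k(n-k)})$. Volume sampling [4, 5] gives $\|X-P_\phi X\|_F^2\le(k+1)\sum_{i>k}\sigma_i^2$, and hence

$$D(\phi)^2\le(k+1)\kappa,\qquad\kappa=\sigma_k^{-2}\sum_{i>k}\sigma_i^2 .\tag{2}$$

Its exact mean error can be read from the formula in Theorem 2.2 below. Wang and Townsend [6] recently bounded the largest principal angle of a Gaussian sketch, which mixes all the columns, in terms of

$$\xi=\Big(\sum_{i\le k}\sigma_i^{-2}\Big)^{1/2}\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}\le\sqrt{k\kappa}.$$

For general targets, the guarantees in [7, 8, 9] allow more than $k$ columns, and [10] bounds the residual in the spectral norm.

### 2.5 Volume Sampling Background

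Let $Y$ have rank at least $k$. A *volume sample* is a random $k$-set $\phi$ drawn with probability proportional to $\det(Y^{\phi T}Y^\phi)$. Write $M=YY^T=\sum_l\lambda_lv_lv_l^T$ with orthonormal $v_l$, and let $\lambda_{-l}$ be the list of eigenvalues with $\lambda_l$ removed.

**Theorem 2.2** *The expected projector onto the span of $Y^\phi$ is*

$$\Pi_k(M)=\sum_l\pi_lv_lv_l^T,\qquad\pi_l=\frac{\lambda_le_{k-1}(\lambda_{-l})}{e_k(\lambda)}.$$

*If $M$ is scaled so that $e_k(\lambda)=e_{k-1}(\lambda)$, then $\lambda_l/(1+\lambda_l)\le\pi_l\le\lambda_l$.*

The formula is known in equivalent forms [11, 12], and a lower bound of this type appears in [13]. We include a proof because its first identity is needed later. By convention $\Pi_0=0$.

#### 2.5.1 Proof of Theorem 2.2

The sum of the principal $k\times k$ minors of a matrix is its $e_k$. So for symmetric $H$,

$$\sum_{|\phi|=k}\det\big(Y^{\phi T}(I+tH)Y^\phi\big)=e_k\big(Y^T(I+tH)Y\big)=e_k\big((I+tH)M\big).\tag{3}$$

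Differentiate at $t=0$. Sets of dependent columns contribute zero for all $t$, so the left side gives $e_k(\lambda)\,\mathbb E\operatorname{tr}(HP_\phi)$. Expanding in the basis $v_l$, the right side gives $\sum_l\lambda_le_{k-1}(\lambda_{-l})\,v_l^THv_l$. Since $H$ is arbitrary, the formula follows.

Now put $f_j=e_j(\lambda_{-l})$, with $f_{-1}=0$, so that $e_j(\lambda)=f_j+\lambda_lf_{j-1}$. The upper bound follows from $f_{k-1}\le e_{k-1}(\lambda)=e_k(\lambda)$. Newton's inequality $f_kf_{k-2}\le f_{k-1}^2$ gives $f_ke_{k-1}(\lambda)\le f_{k-1}e_k(\lambda)$, so $f_k\le f_{k-1}$. Thus $e_k(\lambda)\le(1+\lambda_l)f_{k-1}$, which is the lower bound. ∎

## 3 A New Algorithm

### 3.1 Motivation

Once the target is fixed, rescaling a feature does not change any chordal distance. The authors of [1] point out that leverage scores lack this invariance, and so do $\kappa$ and $\xi$. We use a parameter that has it. Let $b_j=\|QX^{(j)}\|$ be the distance from feature $j$ to the target, and define

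$$\nu=\nu(X,U)=\min\Big\{\sum_{j=1}^nb_j\|Z_j\|\ :\ Z\in\mathbb R^{n\times k},\ U^TXZ=I_k\Big\}.\tag{4}$$

Thus $\nu$ is the cheapest way to build the target from the projections of all the features, when each feature is priced by its distance from the target. It is the value of a second-order cone program. It is unchanged by rescaling columns or by changing the orthonormal basis of the target.

The next construction shows how much feature scale can matter. It makes any target nearly principal by adding loud features that are useless for selection.

**Theorem 3.1** *Given $X$, a target $U$ and an integer $N\ge2k$, one can enlarge the ambient space and find a matrix $C$ of decoy columns with the following properties.*

*(a) If $\phi$ is a set of at most $k$ columns of $[X,C]$ and $\phi_0$ is its part in $X$, then $D(\phi)^2\ge D(\phi_0)^2-6k/N$.*

*(b) For large $K$, the matrix $[X,KC]$ has $\sigma_k>\sigma_{k+1}$, and it has principal targets $U_K\to U$ as $K\to\infty$.*

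*(c) $\limsup_{K\to\infty}\nu([X,KC],U_K)\le\nu(X,U)$.*

Proof: For each $i\le k$, let $v_{i1},\dots,v_{iN}$ be the unit vertices of a centered regular simplex. Place the $k$ simplices in new, mutually orthogonal spaces. The columns of $C$ are $\sqrt{3/N}\,U^{(i)}+v_{il}$.

(a) Let $G$ be $I-P_{\phi_0}$ times the matrix of decoys in $\phi$. Distinct vectors $v_{il}$ have inner product $0$ or $-1/(N-1)$, so $G^TG\succeq\frac12I$. Also $\|G^TU\|_F^2\le3k/N$. Since $P_\phi-P_{\phi_0}=G(G^TG)^{-1}G^T$, the claim follows.

(b) The matrix $CC^T$ has eigenvalue $3$ on $\operatorname{span}U$, and its other eigenvalues are at most $N/(N-1)\le2$. The claim follows because $K^{-2}XX^T+CC^T\to CC^T$.

(c) If $Z$ is feasible for $(X,U)$, then $Z(U_K^TXZ)^{-1}$, padded with zero rows, is feasible for the new problem when $K$ is large. Its cost tends to the cost of $Z$. ∎

As an example, start from the $k$ columns $U^{(1)}$ and $U^{(1)}+\tau U^{(i)}$ for $2\le i\le k$. They span the target exactly, so $\nu=0$. Add decoys with $N$ large, fix $\tau>0$ much smaller than $(kN)^{-1/2}$, and let $K\to\infty$. For the principal target we then have $\nu\to0$, while the earlier methods behave as follows.

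- The original columns have leverage $O(K^{-2})$. So $k$ draws of leverage sampling [14] select only decoys with probability tending to one. Any rule that keeps $\|V_\phi^{-1}\|_2$ bounded also selects only decoys. By (a), $D^2\ge k-6k/N-o(1)$.
- Sets of $k$ decoys have squared volume of order $K^{2k}$, and all other sets have $O(K^{2k-2})$. So volume sampling has the same error.
- Once the rule of [1] picks an original column, the other normalized originals have projection $O(\tau)$ on every later $L_i$. Some normalized decoy always has projection at least $\sqrt{3/(k(N+3))}-o(1)$. So from any start it picks at most one original column, and $D^2\ge k-1-6k/N-o(1)$.

The largest possible value of $D^2$ is $k$. An algorithm whose error is controlled by $\nu$ has $D\to0$ on this example.

### 3.2 Reweighted Volume Algorithm

**Algorithm 1** Reweighted Feature Selection

**Require:** $X$, a target $U$, a tolerance $\epsilon>0$

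1. Find $Z$ feasible for (4) with cost at most $\nu+\epsilon/2$.
2. Set $\eta=\epsilon/(2\sum_j\|Z_j\|)$ and $w_j=\|Z_j\|/(b_j+\eta)$.
3. Let $\phi_1$ be the output of Algorithm 2 on $Y=X\operatorname{diag}(\sqrt{w_j})$.
4. Let $\phi_2$ be the output of Algorithm 2 on $Y=X$.
5. Let $\phi_3$ and $\Delta$ be the output of the algorithm of Section 2.3.
6. **Return** whichever of $\phi_1,\phi_2,\phi_3$ has the least $D$.

**Algorithm 2** Volume Rounding

**Require:** $Y$, $U$

1. Set $M=YY^T$ and $\phi=\emptyset$.
2. **For** $i=1,\dots,k$: among the sets $\psi=\phi\cup\{j\}$ with $Y^{(j)}\notin\operatorname{span}Y^\phi$, replace $\phi$ by one that minimizes
$$F(\psi)=k-\operatorname{tr}U^T\Big[P_\psi+\Pi_{k-|\psi|}\big((I-P_\psi)M(I-P_\psi)\big)\Big]U.$$
3. **Return** $\phi$.

The procedure is deterministic. Its main costs are one second-order cone program and $O(kn)$ eigendecompositions of $m\times m$ matrices. The guarantee in terms of $\nu$ comes from $\phi_1$ alone. The other two candidates ensure that the output is never worse than the mean of ordinary volume sampling or the output of [1].

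The passage from a program like (4) to design weights goes back to Elfving; see Sagnol [15]. Nikolov, Singh and Tantipongpipat [16] round such weights by a form of volume sampling for A-optimal design. Algorithm 2 is the conditional expectation method of [5] with a different objective.

The new difficulty is that reweighting moves the singular vectors. The target is no longer an invariant subspace of $YY^T$, so the error is no longer a function of the spectrum.

## 4 Reweighted Volume Error

Define

$$\Psi_0(s)=\frac{2s}{s+\sqrt{s^2+4}},\qquad
\Psi(s)=\begin{cases}\Psi_0(s),&0\le s\le1/\sqrt2,\\[1mm]1-\dfrac{3}{4(1+s^2)},&s\ge1/\sqrt2,\end{cases}$$

and

$$B_k(t)=\min\{t^2,\ k\Psi(t/k)\}.$$

The function $\Psi_0$ is the inverse of the convex increasing function $y/\sqrt{1-y}$, so it is concave. The second branch of $\Psi$ is concave for $s^2\ge1/3$, and the two branches meet with value $1/2$ and slope $\sqrt2/3$. So $\Psi_0$ and $\Psi$ are both increasing and concave, with slope $1$ at $0$. In particular, both are at most $s$.

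**Theorem 4.1** *For every $X$, every target $U$ and every $\epsilon>0$, Algorithm 1 returns $k$ linearly independent columns with*

$$D_{\rm chordal}(U,X^\phi)^2\le\min\big\{\|\Delta\|_F^2,\ B_k(\nu+\epsilon)\big\}.$$

*In particular, some $k$ columns of $X$ satisfy $D_{\rm chordal}(U,X^\phi)^2\le B_k(\nu)\le\min\{\nu^2,\nu\}$.*

**Corollary 4.1.1** *If $U$ is principal, then $\nu\le\xi$, and the output of Algorithm 1 also satisfies*

$$D(\phi)^2\le\min\{\xi^2,\ k\Psi_0(\xi/k)\},\qquad\|X-P_\phi X\|_F^2\le\|X-UU^TX\|_F^2+\sigma_1^2D(\phi)^2.$$

**Corollary 4.1.2** *Let the columns of $X$ be independent $N(0,\Gamma)$ vectors, where $\Gamma$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ with $\mu_k>0$. Let $n\ge k+2$ and let $U$ be principal for $X$. Then*

$$\mathbb E\,D(\phi)^2\le\min\{t^2,t\},\qquad t^2=\frac{n}{n-k-1}\sum_{i\le k}\mu_i^{-1}\sum_{i>k}\mu_i .$$

Theorem 4.1 implies (1) and requires no spectral gap. Since $\nu\le\xi\le\sqrt{k\kappa}$, it replaces $(k+1)\kappa$ in (2) by at most $\min\{k\kappa,\sqrt{k\kappa}\}$. At $\kappa=1$, for instance, (2) is vacuous while the new bound is at most $\sqrt k$.

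The bounds in terms of $\xi$ alone are short consequences of the known Theorem 2.2. The main new results are the bound in terms of $\nu$ and its optimality. By Section 3.1, this bound can tend to $0$ while the actual error of the earlier methods is nearly maximal.

#### 4.0.1 Proof of Corollary 4.1.1

Take $Z=(U^TX)^+$ in (4). By Cauchy–Schwarz, $\nu\le\|QX\|_F\|Z\|_F=\xi$. The bound on $D$ follows by applying Theorems 4.3–4.5 below to $\phi_2$. For $Y=X$, the target is invariant under $M$ and $\alpha\beta=\xi^2$. Finally, with left singular vectors $u_i$,

$$\|X-P_\phi X\|_F^2=\sum_i\sigma_i^2\|(I-P_\phi)u_i\|^2\le\sigma_1^2D(\phi)^2+\sum_{i>k}\sigma_i^2.\qquad∎$$

#### 4.0.2 Proof of Corollary 4.1.2

Let $U_0$ hold the top $k$ eigenvectors of $\Gamma$. Eigenvalue interlacing and the optimality of the truncated SVD give

$$\xi^2\le\operatorname{tr}\big[(U_0^TXX^TU_0)^{-1}\big]\cdot\|(I-U_0U_0^T)X\|_F^2 .$$

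The two factors are independent. The first is the trace of an inverse Wishart matrix and has mean $\sum_{i\le k}\mu_i^{-1}/(n-k-1)$. The second has mean $n\sum_{i>k}\mu_i$. Hence $\mathbb E\xi^2\le t^2$ and $\mathbb E\xi\le t$. By Corollary 4.1.1, $D^2\le\min\{\xi^2,\xi\}$. ∎

### 4.1 Proof of Theorem 4.1

The proof rests on four statements, proved below. In each, $Y$ is a matrix with $\operatorname{rank}(U^TY)=k$, and

$$M=YY^T,\qquad\Pi=\Pi_k(M),\qquad\alpha=\operatorname{tr}\big[(U^TMU)^{-1}\big],\qquad\beta=\operatorname{tr}(QM).$$

Let $d$ be the mean of $D(\phi)^2$ over a volume sample of $Y$. Since $\operatorname{tr}\Pi=k$,

$$d=k-\operatorname{tr}(U^T\Pi U)=\operatorname{tr}(Q\Pi).\tag{5}$$

**Theorem 4.2** *The matrix $Y$ in step 3 of Algorithm 1 has $\operatorname{rank}(U^TY)=k$ and $\sqrt{\alpha\beta}\le\nu+\epsilon$.*

**Theorem 4.3** *Algorithm 2 returns $k$ independent columns with $D(\phi)^2\le d$.*

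**Theorem 4.4** $d\le\alpha\beta$.

**Theorem 4.5** *$d\le k\Psi(\sqrt{\alpha\beta}/k)$. If $\operatorname{span}U$ is invariant under $M$, then $\Psi$ may be replaced by $\Psi_0$.*

Theorem 4.4 is related to the second moment identities for volume sampling in [17]. Theorem 4.5 is the central step.

The selected columns of $Y$ are nonzero multiples of the corresponding columns of $X$. So the four statements give

$$D(\phi_1)^2\le d\le B_k(\sqrt{\alpha\beta})\le B_k(\nu+\epsilon).$$

Theorem 2.1 gives $D(\phi_3)^2\le\|\Delta\|_F^2$. There are finitely many $k$-sets, so letting $\epsilon\to0$ proves the last claim of Theorem 4.1. ∎

#### 4.1.1 Proof of Theorem 4.2

First, $\beta=\sum_jw_jb_j^2\le\sum_jb_j\|Z_j\|\le\nu+\epsilon$. Next, let $Z'$ have rows $Z_j/\sqrt{w_j}$, with a zero row when $Z_j=0$. Then $U^TYZ'=I_k$, which gives the rank claim. The pseudoinverse is the right inverse of least Frobenius norm, so

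$$\alpha=\|(U^TY)^+\|_F^2\le\|Z'\|_F^2=\sum_j(b_j+\eta)\|Z_j\|\le\nu+\epsilon.\qquad∎$$

#### 4.1.2 Proof of Theorem 4.3

Let $\psi$ index at most $k$ independent columns of $Y$, and let $\chi$ be disjoint from $\psi$. The Gram determinant of $Y^{\psi\cup\chi}$ is the product of those of $Y^\psi$ and $(I-P_\psi)Y^\chi$. The projector onto its span is the sum of the two corresponding projectors.

So, given that a volume sample contains $\psi$, the rest is a volume sample of $(I-P_\psi)Y$ of size $k-|\psi|$. By Theorem 2.2, $F(\psi)$ is the conditional mean of $D^2$.

Reveal the sample in a uniformly random order. This shows that $F(\phi)$ is a weighted average of the values $F(\phi\cup\{j\})$ compared in step 2. Hence $F$ never increases during the algorithm. It starts at $d$ and ends at $D(\phi)^2$. ∎

#### 4.1.3 Proof of Theorem 4.4

Let $p(t)=e_k(Y^TUU^TY+tY^TQY)$. Then $p(0)=\det(U^TMU)>0$. Taking $H=Q$ in (3) and using (5) gives $p'(1)/p(1)=d$. The function $e_k^{1/k}$ is concave on positive semidefinite matrices [18]. So $\log p$ is concave on $[0,1]$, and $d\le p'(0)/p(0)$.

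Choose coordinates in which $U$ consists of the first $k$ basis vectors. Write $[k]=\{1,\dots,k\}$, and let $M[J]$ be the principal submatrix on $J$. Then $p(t)=\sum_{|J|=k}t^{|J\setminus[k]|}\det M[J]$. Fischer's determinant inequality and Cramer's rule give

$$p'(0)=\sum_{i\le k<l}\det M\big[([k]\setminus\{i\})\cup\{l\}\big]\le\sum_{i\le k}\det M\big[[k]\setminus\{i\}\big]\sum_{l>k}M_{ll}=p(0)\,\alpha\beta.\qquad∎$$

#### 4.1.4 Proof of Theorem 4.5

Multiplying $M$ by a positive constant changes neither $\Pi$ nor $\alpha\beta$. So assume $e_k(M)=e_{k-1}(M)$. By Theorem 2.2, the matrix $R=M-\Pi$ has eigenvalues $\rho_l=\lambda_l-\pi_l\ge0$. The lower bound in that theorem says $\pi_l(\pi_l+\rho_l)\ge\rho_l$. Solving this quadratic inequality gives, for $\rho_l>0$,

$$\pi_l\ge\rho_l\,g(\rho_l),\qquad g(r)=\frac{\sqrt{1+4/r}-1}{2}.\tag{6}$$

The function $g$ is convex because $\log(1+4/r)$ is convex.

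For $0\le y<1$, let $h(y)=(\Psi^{-1}(y))^2$. Then $(1-y)h(y)$ equals $y^2$ for $y\le\frac12$ and $y-\frac14$ for $y\ge\frac12$. Equivalently,

$$(1-y)h(y)=y-\max_{0\le\tau\le y}\tau(1-\tau)\le y^2.\tag{7}$$

**One direction.** For a unit vector $u\in\operatorname{span}U$, put

$$y=1-u^T\Pi u,\qquad a=u^TRu,\qquad r=\|Ru\|^2/a,$$

with $r=0$ if $a=0$. We have $0\le y<1$, because $M(I+M)^{-1}\preceq\Pi\preceq I$ and $u^TMu>0$. Also $u^TMu=1-y+a$, and $a\le r$ by Cauchy–Schwarz. We claim that

$$(u^TMu)\,h(y)\le y+r-a.\tag{8}$$

If $a=0$, this follows from (7). Otherwise, the numbers $(v_l^Tu)^2\rho_l/a$ form a probability distribution under which $\rho_l$ has mean $r$. By (6) and Jensen's inequality,

$$1-y=\sum_l(v_l^Tu)^2\pi_l\ge a\,g(r).$$

Define $\tau\in(0,1)$ by $r=(1-\tau)^2/\tau$. Then $g(r)=\tau/(1-\tau)$, so

$$a\le\frac{(1-y)(1-\tau)}{\tau},\qquad u^TMu\le\frac{1-y}{\tau}.$$

If $\tau\ge y$, then (7) gives $(u^TMu)h(y)\le y^2/\tau\le y$, and (8) follows from $a\le r$. If $\tau<y$, then (7) gives

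$$(u^TMu)h(y)+a\le\frac{y-\tau(1-\tau)+(1-y)(1-\tau)}{\tau}=y+\frac{(1-\tau)^2}{\tau}=y+r .$$

This proves (8).

**Summing over directions.** Choose an orthonormal basis $u_1,\dots,u_k$ of $\operatorname{span}U$ with $u_i^TRu_j=0$ for $i\ne j$. Let $y_i,a_i,r_i$ be the quantities above for $u_i$, and let $m_i=u_i^TMu_i$.

The vectors $z_i=R^{1/2}u_i/\sqrt{a_i}$ with $a_i>0$ are orthonormal, and $z_i^TRz_i=r_i$. Hence $\sum_ir_i\le\operatorname{tr}R$, and so $\sum_i(r_i-a_i)\le\operatorname{tr}(QR)$. By (5), $\sum_iy_i=d=\operatorname{tr}(Q\Pi)$. Summing (8) now gives

$$\sum_im_ih(y_i)\le\operatorname{tr}(Q\Pi)+\operatorname{tr}(QR)=\beta.\tag{9}$$

Every positive definite $G$ has $1/G_{ii}\le(G^{-1})_{ii}$, so $\sum_i1/m_i\le\alpha$. By Cauchy–Schwarz, $\sum_i\sqrt{h(y_i)}\le\sqrt{\alpha\beta}$. Since $\Psi$ is concave and increasing,

$$d=\sum_i\Psi\big(\sqrt{h(y_i)}\big)\le k\Psi\big(\sqrt{\alpha\beta}/k\big).$$

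**Invariant targets.** Here we take the $u_i$ to be eigenvectors of $M$. Theorem 2.2 gives $y_i\le1/(1+m_i)$, so $m_iy_i^2/(1-y_i)\le y_i$. Also $\sum_iy_i=\operatorname{tr}(Q\Pi)\le\beta$, because $\Pi\preceq M$. So (9) holds with $h(y)$ replaced by $y^2/(1-y)=(\Psi_0^{-1}(y))^2$. The rest of the argument is unchanged. ∎

## 5 Worst-Case Results

We now compare Theorem 4.1 with the best subset, found by exhaustive search. For $t>0$, let

$$W_k(t)=\sup_X\ \min_{|\phi|=k}D(\phi)^2 .$$

The supremum runs over matrices of any size that have $\sigma_k>\sigma_{k+1}$ and $\nu\le t$ for the principal target. Requiring centered features makes no difference, since $\mathbb R^m$ embeds isometrically in the mean-zero vectors of $\mathbb R^{m+1}$.

**Theorem 5.1** *For all $k\ge1$ and $t>0$,*

$$\tfrac{\sqrt2}{3}\,B_k(t)\le W_k(t)\le B_k(t).$$

*Moreover, $\inf_kW_k(t)/B_k(t)\to1$ as $t\to0$ and as $t\to\infty$. In particular, $W_k(sk)/k\to\Psi(s)$ as $k\to\infty$ for every $s>0$.*

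So both branches of $\Psi$, and the transition between them at $D^2=k/2$, belong to the problem itself. One might instead ask for a guarantee relative to the best subset of the given matrix. The next result rules this out.

**Theorem 5.2** *Unless P = NP, no polynomial-time algorithm always finds $k$ columns of a rational matrix whose chordal distance to the principal target is within a factor $2^k$ of the minimum.*

### 5.1 Proof of Theorem 5.1

The upper bound is Theorem 4.1. For the lower bounds, let $\widetilde W_k(t)$ be the same supremum over all pairs $(X,U)$ with $\nu<t$, where $U$ need not be principal. Applying Theorem 3.1 with $K\to\infty$ and then $N\to\infty$ gives $W_k(t)\ge\widetilde W_k(t)$. So it is enough to bound $\widetilde W_k$.

#### 5.1.1 Orthogonal Examples

We first show that $\widetilde W_{k+1}(t)\ge\widetilde W_k(t)$. Append a new coordinate vector to both $X$ and $U$, which does not increase $\nu$. A set of $k+1$ columns containing the new vector has the error of an old $k$-set. A set omitting it pays $1$ in the new direction, and its extra old column saves at most $1$.

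Now take the $j$ columns $u_i+sv_i$, where all the $u_i,v_i$ are orthonormal and the $u_i$ form the target. Then $\nu=js$ and $D^2=js^2/(1+s^2)$. Letting $s$ increase to $t/j$ gives

$$\widetilde W_k(t)\ge\frac{jt^2}{j^2+t^2}\qquad(1\le j\le k).\tag{10}$$

If $t\le1$, the choice $j=1$ gives at least $t^2/2$. If $t\ge k$, the choice $j=k$ gives at least $k/2$. Otherwise some $j\in\{\lfloor t\rfloor,\lceil t\rceil\}$ has $j/t\in[1/\sqrt2,\sqrt2]$ and gives at least $\sqrt2\,t/3$. Since $B_k(t)\le\min\{t^2,t,k\}$, the factor $\sqrt2/3$ follows. The choice $j=1$ also proves the limit as $t\to0$.

#### 5.1.2 Gaussian Examples

We use four standard facts.

1. If $G$ is $k\times k$ with independent $N(0,1/k)$ entries, the mean empirical law of its squared singular values converges weakly to the density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $[0,4]$. The integral of $\gamma^2/(x+\gamma^2)$ against this density is $\Psi_0(\gamma)$ [19].
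2. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/(2L^2)}$ [20].
3. For $k\le n$, all singular values of a $k\times n$ standard Gaussian matrix lie within $2\sqrt k$ of $\sqrt n$ with probability at least $1-2e^{-k/2}$ [20].
4. $\sum_i(\sigma_i(G)-\sigma_i(G'))^2\le\|G-G'\|_F^2$ [21].

Fix $\gamma>0$ and $c\in(0,1]$. Let $n=k^2$, and let $A\in\mathbb R^{k\times n}$ have independent $N(0,1/k)$ entries. Set

$$X=\begin{bmatrix}A\\0_{k\times n}\\\gamma I_n\end{bmatrix},\qquad U=\begin{bmatrix}\sqrt c\,I_k\\\sqrt{1-c}\,I_k\\0\end{bmatrix}.$$

For every $k$-set $\phi$,

$$\|P_\phi U\|_F^2=c\,f(A^\phi),\qquad f(G)=\sum_i\frac{\sigma_i(G)^2}{\sigma_i(G)^2+\gamma^2}.$$

By fact 1, $\mathbb Ef(A^\phi)=k(1-\Psi_0(\gamma)+o(1))$. The map $\sigma\mapsto\sigma^2/(\sigma^2+\gamma^2)$ is $1/\gamma$-Lipschitz. By fact 4 and Cauchy–Schwarz, $f(A^\phi)$ is therefore a $1/\gamma$-Lipschitz function of the standard Gaussian matrix $\sqrt kA^\phi$.

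By fact 2, it exceeds its mean by $k^{3/4}$ with probability at most $e^{-\gamma^2k^{3/2}/2}$. There are at most $k^{2k}$ sets $\phi$. So with probability tending to one,

$$\min_\phi D(\phi)^2/k\ge1-c\big(1-\Psi_0(\gamma)\big)-o(1).\tag{11}$$

By fact 3, with probability tending to one, all singular values of $A$ are $(1+o(1))\sqrt k$. Take $Z=A^+/\sqrt c$ in (4). Then $\|Z\|_F^2=(1+o(1))/c$ and $\|QX\|_F^2=(1-c)\|A\|_F^2+\gamma^2n$. Cauchy–Schwarz gives

$$\nu^2/k^2\le\frac{1-c+\gamma^2}{c}+o(1).\tag{12}$$

For $s^2\le\frac12$, choose $c=1$ and $\gamma=s$. For $s^2>\frac12$, choose $\gamma^2=\frac12$ and $c=3/(2+2s^2)$. In both cases the right side of (11) tends to $\Psi(s)$ and the right side of (12) tends to $s^2$. Using slightly smaller values of $s$ and the continuity of $\Psi$, we obtain

$$\liminf\widetilde W_k(t)/k\ge\Psi(s)\quad\text{whenever }k\to\infty\text{ and }t/k\to s\in(0,\infty).\tag{13}$$

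#### 5.1.3 The Limit $t\to\infty$

Take any sequence of pairs $(k,t)$ with $t\to\infty$. Passing to a subsequence, assume $t/k\to s\in[0,\infty]$.

If $0<s<\infty$, then (13) shows that $W_k(t)/B_k(t)\to1$. If $s=\infty$, then (10) with $j=k$ gives $W_k(t)\ge(1-o(1))k$, while $B_k(t)\le k$.

If $s=0$, fix $s'>0$ and put $j=\lfloor t/s'\rfloor$. Then $j\to\infty$, and eventually $j\le k$. By (13),

$$W_k(t)\ge\widetilde W_j(t)\ge(1-o(1))\,t\,\Psi(s')/s' .$$

Since $B_k(t)\le t$ and $\Psi(s')/s'\to1$ as $s'\to0$, the ratio again tends to $1$. ∎

### 5.2 Proof of Theorem 5.2

We reduce from the NP-complete Partition problem. Given positive integers $a=(a_1,\dots,a_{k-1})$, it asks whether $a^Ts=0$ for some sign vector $s$. Put

$$c=\frac{2^{-k}}{2k},\qquad\eta=\frac{c}{2k(2+\sum_ia_i)}.$$

Let $u_1,\dots,u_k,v$ be the standard basis of $\mathbb R^{k+1}$. The columns of $X$ are $u_i\pm\eta v$ for $i<k$, together with $\sum_{i<k}a_iu_i+cu_k$.

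The vector $v$ is an eigenvector of $XX^T$ with eigenvalue $2(k-1)\eta^2$. For a unit vector $z=(z',z_k)$ in $v^\perp$, let $q=z^TXX^Tz=2\|z'\|^2+(a^Tz'+cz_k)^2$. Then

$$1\le\|z'\|+|z_k|\le(2+\|a\|)\sqrt q/c,$$

so $q>2(k-1)\eta^2$. Hence $U=[u_1,\dots,u_k]$ is principal.

If $U^TX^\phi$ is singular, then $D(\phi)^2\ge1$. Otherwise $\phi$ contains the last column and one column from each pair, which defines a sign vector $s$. The span of $X^\phi$ is then the graph of the linear functional with coefficients $\ell=\eta(s,-a^Ts/c)$. So $D(\phi)^2=\|\ell\|^2/(1+\|\ell\|^2)$.

This is at most $k\eta^2$ if $a^Ts=0$, and at least $\eta^2/(2c^2)$ otherwise. The ratio of these two bounds is $2k\cdot4^k$. A $2^k$-approximation of $D$ must therefore return a valid partition whenever one exists. ∎

## 6 Discussion

The bound of [1] has been improved in two ways. For the original greedy rule, the sharp bound is $D\le\|\Delta\|_F$. For the selection problem itself, $k$ features can always be found with squared chordal distance at most $B_k(\nu)$, up to any tolerance. This quantity can be computed before any feature is selected, and Theorem 5.1 shows that exhaustive search has asymptotically the same worst case. The result holds for every target, so it also applies when the principal subspace is known only approximately or comes from other data.

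Some questions remain. For moderate $t$, we have determined $W_k(t)$ only up to the factor $3/\sqrt2$. Corollary 4.1.2 is a statistical guarantee of the kind asked for in [1], but it concerns Algorithm 1 and not the greedy rule alone. Algorithm 1 is also considerably more expensive than that rule, and we have not tested it on real datasets.
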